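# Sharp Thresholds for Noise Reduction in Rank-Order Coding with Exponential Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—In rank-order coding, some errors become more frequent when spike timing becomes more precise. We ask whether even an optimal receiver can lose by a reduction of noise. For $n$ equally spaced spikes with independent exponential delays, it can. Given any two positive noise levels and enough neurons, messages can be sent at a positive rate to the noisier receiver and kept secret from the quieter one, although the quieter one has the larger capacity. We determine the factor by which the mean delay must be divided to rule this out. At any fixed spacing, the factor is asymptotic to $(1-1/\sqrt2)\,n$ as $n\to\infty$. The factor that lets the quieter receiver simulate the noisier one is asymptotic to $n$. In the limit of wide spacing, we find both thresholds exactly for every $n$.

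## I. Introduction

A rank-order code represents a message by the order in which a group of neurons fire [1]. Alsolami and Fukai [2] modeled it as a channel in which equally spaced spikes suffer independent exponential delays. For two, three and four neurons, they computed the transition probabilities and observed that capacity grows as noise falls. They also found *atypical* errors, whose probabilities rise as noise falls, and pointed out that these matter for the design of error correction.

An atypical error alone does not show that anything has been lost, since a receiver could adapt its decoder to the new error pattern. This leaves a basic question. Is there information that a noisy receiver obtains and a quieter one cannot, whatever decoder it uses? If so, how much quieter must a receiver be before this stops?

Such questions belong to the comparison of channels, which began with Blackwell [3] and with Körner and Marton [4]. It is known that narrower noise need not give a better experiment in Blackwell's sense, uniform additive noise being the classical example [5]. Exact thresholds are known for special pairs, such as a binary symmetric channel and an erasure channel [6]. Makur and Polyanskiy [7] gave a general criterion, which we use, and sufficient conditions for domination by a symmetric channel. We know of no such comparison for the rank-order channel.

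Exponential delay might seem an unlikely source of trouble. For $\rho>1$, a delay of rate $\rho\lambda$ becomes one of rate $\lambda$ if, with probability $1-1/\rho$, we add an independent delay of rate $\lambda$. A quieter receiver that records spike *times* can therefore always imitate a noisier one.

Here we show that the picture changes when receivers record only the *order*. With many neurons, the noise must fall by a factor proportional to their number before the quieter receiver is sure to do at least as well. We find the sharp constants for two standard meanings of "at least as well."

## II. Methods

We use the model of [2] with $n\ge2$ neurons. Spikes are scheduled in $n$ slots, $\alpha$ seconds apart, and receive independent exponential delays. The *noisy* channel has delay rate $\lambda$. The *quiet* channel has the same spacing and delay rate $\rho\lambda$, where $\rho>1$. Put

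$$t=\lambda\alpha,\qquad p=e^{-t},\qquad q=p^{\rho},\qquad T(d)=\tfrac12d(d+1).$$

In units of $1/\lambda$, the spike in slot $i$ of the noisy channel arrives at $Z_i=it+E_i$, where the $E_i$ are independent standard exponentials. Let $\pi(k)$ be the slot whose spike arrives $k$th, and let $P$ be the law of the permutation $\pi$. The law $Q$ for the quiet channel is obtained by replacing $t$ with $\rho t$.

A symbol is a permutation $x$, where $x(k)$ is the neuron in slot $k$. It is received as $y=x\pi$. We write convolution as a product, $(fP)(y)=\sum_xf(x)P(x^{-1}y)$, and identify a permutation with its point mass. An input $X$ with law $\nu$ thus gives outputs $Y_P$ and $Y_Q$ with laws $\nu P$ and $\nu Q$. The capacities are $\log n!-H(P)$ and $\log n!-H(Q)$ [2].

We consider three relations, each implying the next [3], [4].

- $P$ is **degraded** from $Q$ if a random transformation of the quiet output reproduces the law of the noisy output for every input.
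- $Q$ is **less noisy** than $P$ if $I(U;Y_Q)\ge I(U;Y_P)$ for every Markov chain $U\to X\to(Y_P,Y_Q)$.
- $Q$ is **more capable** than $P$ if $I(X;Y_Q)\ge I(X;Y_P)$ for every input law.

From here on, "less noisy" has only this technical meaning. The variable $U$ may be read as a stimulus that evokes a random firing order. By [8, Corollary 3], $Q$ fails to be less noisy than $P$ exactly when the secrecy capacity is positive for a receiver using $P$ and an eavesdropper using $Q$.

Write $\langle u,g\rangle=\sum_yu(y)g(y)$ and $\|u\|_\mu^2=\sum_yu(y)^2/\mu(y)$, so that $\chi^2(\nu\|\mu)=\|\nu-\mu\|_\mu^2$. By [7, Theorem 1], $Q$ is less noisy than $P$ if and only if $\chi^2(\nu P\|\mu P)\le\chi^2(\nu Q\|\mu Q)$ for all input laws $\nu,\mu$. Equivalently,

$$\|fP\|_{\mu P}\le\|fQ\|_{\mu Q}\quad\text{for all input laws }\mu\text{ and all real functions }f. \tag{1}$$

Indeed, when $\mu>0$, every $f$ with zero sum is a multiple of some $\nu-\mu$, and adding $s\mu$ to it adds $s^2$ to both squared norms. Other laws $\mu$ follow by continuity, since $P,Q>0$.

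## III. Results

**Capacity.** The monotonicity observed in [2] holds for any number of neurons (Appendix A).

*Result 1. For every $n\ge2$, the capacity is strictly increasing in $\lambda\alpha$.*

**Widely spaced spikes.** The three relations have separate thresholds. Define

$$\boxed{\;\rho_n=\max_{c\in\{0,\dots,n-2\}}\frac{\binom n2-c(c+1)}{2n-2c-3}\;} \tag{2}$$

*Result 2. Fix $n\ge2$ and $\rho>1$. For all sufficiently large $\lambda\alpha$:*

*(a) $Q$ is more capable than $P$.*

*(b) $Q$ is less noisy than $P$ if $\rho>\rho_n$, and is not if $\rho<\rho_n$.*

*(c) $P$ is degraded from $Q$ if $\rho>n-1$, and is not if $\rho<n-1$.*

| Threshold | $n=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $10$ |
|---|---|---|---|---|---|---|---|
| Less noisy | 1 | 1 | 4/3 | 8/5 | 13/7 | 15/7 | 3 |
| Degraded | 1 | 2 | 3 | 4 | 5 | 6 | 9 |

Thus, at wide spacing, four neurons suffice to hide a message from a quieter receiver.

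**Many neurons.** Set $c=\gamma n$ in (2). The numerator is negative for $\gamma>1/\sqrt2$. Otherwise, the ratio is $n(\frac12-\gamma^2)/(2-2\gamma)+O(1)$. Maximizing gives

$$\rho_n=\theta n+O(1),\qquad\theta=1-1/\sqrt2\approx0.293.$$

The same constant governs every fixed spacing, however narrow.

*Result 3. Fix $\lambda\alpha>0$ and $\varepsilon>0$. For all sufficiently large $n$:*

*(a) $Q$ is less noisy than $P$ for every $\rho\ge(\theta+\varepsilon)n$, and for no $\rho\in[1+\varepsilon,(\theta-\varepsilon)n]$.*

*(b) $P$ is degraded from $Q$ for every $\rho\ge(1+\varepsilon)n$, and for no $\rho\in[1+\varepsilon,(1-\varepsilon)n]$.*

The positive statements in Results 2 and 3 are proved in Appendices A–C, and the negative ones in Appendices D and E.

**A bit that favors the noisy receiver.** The relative advantage of the noisy receiver can be arbitrarily large. The construction in Appendix D uses only the slot of one neuron and the parity of the order of the others.

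*Result 4. Fix $\lambda\alpha>0$ and $\rho>1$. For each $n\ge3$ there is a fair bit $U$ and a random encoding $U\to X$ such that*

$$I(U;Y_P)>\exp\!\big(\tfrac12\lambda\alpha n^2-O(n)\big)\,I(U;Y_Q).$$

*In particular, for all large $n$, the secrecy capacity against the quiet receiver is positive.*

**Why can't the quiet receiver add the missing noise?** Take three widely spaced spikes. To imitate $P$, the quiet receiver must swap its first two arrivals with probability about $p/2$. Its own channel turns ABC into ACB with probability about $q/2$. Together, these steps produce CAB with probability about $pq/4$. But the noisy channel produces CAB with probability only $p^3/6$ [2]. For $\rho<2$, the imitation makes this error too often.

The gap widens with $n$. For the last spike to arrive first, all earlier spikes must still be in transit, which has probability $p^{\binom n2}$. Yet $c$ places gained at once in the noisy channel cost about $p^{T(c)}$, and each further place gained through a separate quiet error costs about $q$. The thresholds come from balancing these quadratic and linear exponents. Appendix B shows that no combination of movements by several spikes raises the threshold (2).

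## IV. Discussion

Reducing the exponential delay always raises the capacity of the rank-order channel. With many neurons, it guarantees at least as much information about every stimulus only when the reduction is by a factor of about $0.293\,n$ or more. The effect is caused by discarding the spike times, since receivers that keep them are always ordered by degradation.

Our counterexamples use random encoders and rare events. Result 4 concerns a ratio of two small quantities, and we do not claim that the secret rates are of practical size. What the results settle is when an analysis at one noise level gives a guarantee, for every task, at a lower one.

The effect also occurs with Gaussian jitter. Take $n=3$, and let $t\to\infty$ be the spacing in standard deviations of the noisy channel. Gaussian tail estimates give

$$P(BAC)=e^{-t^2/4+o(t^2)},\qquad Q(ACB)=e^{-\rho^2t^2/4+o(t^2)},\qquad P(CAB)\le e^{-t^2}.$$

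Moreover, $K=Q^{-1}P$ differs from $P$ by $O(1-Q(ABC))$, so $K(BAC)\sim P(BAC)$. Criterion (1), with $\mu$ concentrated on ABC and $fQ$ on ACB, requires $Q(ACB)K(BAC)^2\le P(CAB)$. This fails for $1<\rho<\sqrt2$.

We have not determined the Gaussian thresholds, or the behavior exactly at the critical values in Result 2. It also remains open whether the quiet channel is more capable at every spacing.

## Appendix A. Transition Probabilities, Capacity and Degradation

**Basic estimates.** Let $s_i$ exchange $i$ and $i+1$. Let $\ell(\pi)$ be the number of inversions of $\pi$, which is the length of its shortest expression as a product of the $s_i$. At most $n^l$ permutations have $\ell\le l$. Define

$$h_\pi(k)=\max_{j\le k}\pi(j),\qquad v(\pi)=\sum_k\big(h_\pi(k)-k\big).$$

The number of $j>k$ with $\pi(j)<\pi(k)$ lies between $\pi(k)-k$ and $h_\pi(k)-k$. Hence

$$\sum_k(\pi(k)-k)_+\le\ell(\pi)\le v(\pi). \tag{3}$$

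Integrating over the ordered arrival times gives

$$P(\pi)=\int_{z_1<\dots<z_n,\ z_k\ge th_\pi(k)}\ \prod_ke^{-(z_k-kt)}\,dz. \tag{4}$$

Dropping the ordering gives an upper bound. Restricting to increasing sequences $z_k-th_\pi(k)$ gives a lower bound. Thus

$$p^{v(\pi)}/n!\le P(\pi)\le p^{v(\pi)}. \tag{5}$$

We also have

$$P(\mathrm{id})\ge(1-p)^n,\qquad\tfrac p2(1-p)^n\le P(s_i)\le\tfrac p2. \tag{6}$$

The upper bound is $\Pr[Z_{i+1}<Z_i]$. For the first lower bound, require all delays to be below $t$. For the second, require $Z_{i+1}<Z_i<(i+2)t$ and all other delays to be below $t$.

By memorylessness, slot $i$ arrives first with probability at most $p^{T(i-1)}$, and slot $n$ does so with probability exactly $p^{\binom n2}/n$. All these estimates hold for $Q$ with $q$ in place of $p$.

**Proof of Result 1.** Call it a *repair* to swap two consecutive arrivals that are out of order. A repair lowers $\ell$ and does not increase $h_\pi$. By (4), it does not lower $P$. Comparisons of this kind go back to Savage [9].

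List the permutations by decreasing $P$, breaking ties by increasing $\ell$. Every initial segment of the list is closed under repairs. Now fix the $E_i$ and increase the spacing from $t$ to $\rho t$. Almost surely, the arrival order changes only by repairs. So every initial segment has at least as much mass under $Q$ as under $P$, and $Q$ majorizes $P$. Also $Q(\mathrm{id})>P(\mathrm{id})=\max P$. Strict Schur concavity of entropy gives $H(Q)<H(P)$. ∎

**Proof of Result 2(a).** By (5), for large $t$ we have $Q(\pi)\le P(\pi)/2$ for all $\pi\ne\mathrm{id}$. Fix an input law $\nu$, and let $r(x|y)$ be the posterior under $P$. Using $r$ as a trial posterior for $Q$ gives, in nats,

$$I(X;Y_Q)-I(X;Y_P)\ge\sum_{x:\,\nu(x)>0}\nu(x)\sum_{\pi\ne\mathrm{id}}(P-Q)(\pi)\ln\frac{r(x|x)}{r(x|x\pi)}. \tag{7}$$

Let $L=-\ln\min P=O(t)$. Each logarithm is at least $-L$, since $P(\mathrm{id})\ge P(\pi)$ and $\min P\le\nu P\le1$. It follows that

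$$\ln\frac{r(x|x)}{r(x|y)}\ge\big(1-r(x|y)\big)-2(L+1)\big(1-r(x|x)\big).$$

Indeed, if $r(x|x)<1/2$, the right side is below $-L$. Otherwise, use $\ln z\ge-2(1-z)$ on $[1/2,1]$ and $-\ln z\ge1-z$.

Put $D=\sum_x\nu(x)(1-r(x|x))$. Since $1-r(x|y)\ge r(y|y)$ for $x\ne y$,

$$\sum_{x\ne y}\nu(x)P(x^{-1}y)\big(1-r(x|y)\big)\ge\sum_y(\nu P)(y)\,r(y|y)\big(1-r(y|y)\big)=P(\mathrm{id})D.$$

So the right side of (7) is at least $\big[\frac12P(\mathrm{id})-2(L+1)np\big]D$. The bracket does not depend on $\nu$ and is positive for large $t$. ∎

**Inverting the quiet channel.** Suppose that $5nq\le1$. Put $a=Q(\mathrm{id})\ge4/5$ and $R=Q/a-\mathrm{id}$. The norm $\sum_\tau|u(\tau)|(5nq)^{-\ell(\tau)}$ is submultiplicative. By (3) and (5), the norm of $R$ is at most $\frac54\sum_{l\ge1}5^{-l}<\frac12$. Hence $Q$ is invertible, $aQ^{-1}-\mathrm{id}$ has norm at most $1$, and

$$Q^{-1}=a^{-1}\sum_{r\ge0}(-R)^r,\qquad|Q^{-1}(\tau)|\le3(5nq)^{\ell(\tau)}. \tag{8}$$

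Put $K=Q^{-1}P$. Its entries sum to one, and $P$ is degraded from $Q$ exactly when $K\ge0$.

**Degradation above the threshold.** The functions $h_{s_i\pi}$ and $h_\pi$ differ by at most one, and they agree at $n$. So (5) gives $P(s_i\pi)\le n!\,p^{-(n-1)}P(\pi)$. Translating all variables in (4) by $t$ gives $P(s_i\pi)\le p^{-n}P(\pi)$. Thus

$$P(\tau^{-1}\pi)\le\Lambda^{\ell(\tau)}P(\pi),\qquad\Lambda=\min\{n!\,p^{-(n-1)},\,p^{-n}\}.$$

If $5nq\Lambda\le1$, the norm bound gives $|aK(\pi)-P(\pi)|\le P(\pi)$, so $K\ge0$. This proves the positive parts of Results 2(c) and 3(b). ∎

## Appendix B. An Inequality for the Exponents

We prove that, for all permutations $\sigma,\tau,\pi$,

$$\boxed{\;v(\sigma\tau\pi)\le2v(\pi)+\rho_n\big(v(\sigma)+2\ell(\tau)\big).\;} \tag{9}$$

**One moving spike.** For integers $c\ge0$ and $d\ge1$, the ratio $(T(c+d)-2T(c))/(2d-1)$ is at most $(c+d+1)/2$, because this rearranges to $c^2+d^2\ge1$. Raising $d$ by one adds $c+d+1$ to the numerator and $2$ to the denominator. So the ratio is nondecreasing in $d$. By (2), we obtain $1\le\rho_n\le n/2$ and

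$$T(c+d)-2T(c)\le\rho_n(2d-1)\qquad(c\ge0,\ d\ge1,\ c+d\le n-1). \tag{10}$$

**Several moving spikes.** We have $h_{\sigma\tau\pi}\le\bar h:=h_\sigma\circ h_\tau\circ h_\pi$. Let $1=k_1<k_2<\cdots$ be the points where $\bar h$ takes a new value, and put

$$u_j=h_\pi(k_j),\quad u_j'=h_\tau(u_j),\quad m_j=h_\sigma(u_j'),\quad c_j=u_j-k_j,\quad d_j=m_j-u_j.$$

Then $k_j\le u_j\le u'_j\le m_j$, and these four sequences are strictly increasing in $j$. Call $j$ *tight* if $j\ge2$ and $m_j=m_{j-1}+1$, and *loose* otherwise.

Each $u'_j$ equals $\tau(i)$ for a distinct $i\le u_j$. By (3), $\ell(\tau)\ge\sum_j(u'_j-u_j)$.

Next, $v(\sigma)$ counts the pairs $(k,m)$ with $k<m\le h_\sigma(k)$. These include the $m_j-u'_j$ pairs with $m=m_j$ and $k\ge u'_j$. For loose $j$, they also include $(m_j-u'_j-1)_+$ further pairs with $m=m_j-1$. Therefore

$$v(\sigma)+2\ell(\tau)\ge\sum_{j\text{ tight}}d_j+\sum_{j\text{ loose}}(2d_j-1)_+. \tag{11}$$

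For a set $J$ of indices, let $V(J)$ count the pairs $(k,m)$ with $k_j\le k<m\le m_j$ for some $j\in J$. Define $V'(J)$ in the same way with $u_j$ in place of $m_j$. For the full index set, $V\ge v(\sigma\tau\pi)$ and $V'\le v(\pi)$. It remains to bound $V-2V'$.

**Case 1: tight indices.** Delete these from $J$, largest first. When $j$ is deleted, $j-1$ is still present. Let $k'=k_i$ for the next index $i>j$ still present, or $k'=\infty$ if there is none.

The count $V$ loses at most the pairs $(k,m_j)$ with $k_j\le k<\min(k',m_j)$. The count $V'$ loses at least the pairs $(k,u_j)$ with $k_j\le k<\min(k',u_j)$. Hence $V-2V'$ falls by at most $m_j-u_j=d_j$.

**Case 2: loose indices.** Only these now remain. Group the pairs $(k,m)$ according to the last remaining $j$ with $k_j\le k$. The contribution of $j$ to $V-2V'$ is an initial segment of the series

$$\sum_{i\ge0}\big[(c_j+d_j-i)_+-2(c_j-i)_+\big].$$

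The terms increase up to $i=c_j$ and are nonnegative from there on. So every initial segment is at most $\max\{0,\,T(c_j+d_j)-2T(c_j)\}$. This is zero if $d_j=0$, and is at most $\rho_n(2d_j-1)$ otherwise, by (10).

Combining Cases 1 and 2 with (11) and $\rho_n\ge1$ proves (9). ∎

## Appendix C. Above the Less Noisy Threshold

Here we prove the positive parts of Results 2(b) and 3(a). In both limits $nq\to0$, so (8) applies.

**Reduction to one input.** It suffices to show that $\|uK\|_P\le\|u\|_Q$ for all $u$ with zero sum. Adding multiples of $Q$ extends this to all $u$. By duality,

$$\sum_\sigma Q(\sigma)\langle\sigma K,g\rangle^2\le\sum_yP(y)g(y)^2\quad\text{for all }g.$$

Apply this to $g(x\,\cdot)$ and average over $x$ with law $\mu$. We get the same inequality with weights $\mu Q$ and $\mu P$. Dualizing again and taking $u=fQ$ gives (1).

**A series bound.** Put $\chi(\omega)=\|\omega P-P\|_P$. If $u$ has zero sum, then

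$$uK=\sum_{\sigma,\tau}u(\sigma)Q^{-1}(\tau)(\sigma\tau P-P),\qquad|u(\sigma)|\le q^{v(\sigma)/2}\|u\|_Q.$$

Group the pairs $(\sigma,\tau)$ by $w=v(\sigma)+2\ell(\tau)$. The term with $w=0$ vanishes, and at most $(2n)^w$ pairs have a given $w$. Let $\chi_w$ be the largest $\chi(\sigma\tau)$ among them, or zero if there are none. By (8),

$$\|uK\|_P\le S\,\|u\|_Q,\qquad S=3\sum_{w\ge1}\big(10n^2\sqrt q\,\big)^w\chi_w.$$

We show that $S\to0$. Since $1+\chi(\omega)^2=\sum_\pi P(\pi)^2/P(\omega\pi)$, inequalities (5) and (9) give

$$\chi_w\le n!\,p^{-\rho_nw/2}. \tag{12}$$

**Case 1: wide spacing.** Fix $n$ and $\rho>\rho_n$. Then $S\le3\,n!\sum_{w\ge1}(10n^2p^{(\rho-\rho_n)/2})^w$, which tends to zero as $t\to\infty$.

**Case 2: many neurons.** Fix $t$ and let $\rho\ge(\theta+\varepsilon)n$. For large $n$, (12) bounds the terms with $w>\ln^2n$ by

$$3\,n!\sum_{w>\ln^2n}\big(10n^2p^{\varepsilon n/4}\big)^w\to0.$$

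For the other terms we use the following estimate, whose constant depends only on $t$:

$$1+\chi(\omega)^2\le\exp\big(O(\ell(\omega)^3)\big). \tag{13}$$

As $\ell(\sigma\tau)\le w$, it gives $\chi_w\le\exp(O(\ln^6n))$ for $w\le\ln^2n$. Since $\sqrt q\le p^{\theta n/2}$, the sum of these terms also tends to zero, uniformly in $\rho$.

**Proof of (13).** We use the fact that an increasing change of clock preserves the arrival order. Let $l=\ell(\omega)\ge1$ and $J=\{k:\omega(k)>k\}$. By (3), $|J|\le l$ and $\omega(k)-k\le l$. Define

$$\delta(z)=\big(lt-\tfrac12\operatorname{dist}(z,tJ)\big)_+,\qquad\psi(z)=z+\delta(z).$$

Then $\psi$ is piecewise linear, $\psi'\ge1/2$, and $\psi(kt)\ge\omega(k)t$ for every $k$.

Giving neuron $\omega(k)$ the arrival time $\psi(Z_k)$ produces an order with law $\omega P$. Giving it the time $\omega(k)t+E_k$ produces an order with law $P$. The ratio of these two densities, evaluated at $\psi(Z_k)$, is $e^{(k-\omega(k))t+\delta(Z_k)}/\psi'(Z_k)$. Data processing for $\chi^2$, independence, and $\sum_k(k-\omega(k))=0$ give

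$$1+\chi(\omega)^2\le\prod_k\mathbb E\frac{e^{\delta(Z_k)}}{\psi'(Z_k)}\le\prod_k\Big(1+2p^{-l}\sum_{j\in J}\Pr\big[|Z_k-jt|<2lt\big]\Big).$$

Put $i=j+2l-k$. The last probability is zero for $i\le0$ and at most $p^{i-4l}$ otherwise. So the product is at most

$$\Big(\prod_{i\ge1}(1+2p^{i-5l})\Big)^l=\exp(O(l^3)).\qquad∎$$

## Appendix D. The Parity Construction

Let $n\ge3$. For a symbol $x$, let $\operatorname{sg}(x)$ be the sign of the order of neurons $1,\dots,n-1$ in $x$. For a row vector $\phi\in\mathbb R^n$, put

$$f_\phi(x)=\operatorname{sg}(x)\,\phi_{x^{-1}(n)}/(n-1)!.$$

This function has zero sum. Signs multiply under composition, so $f_\phi P=f_{\phi N_P}$. Here $N_P(i,j)$ is the sum of $P(\pi)$ over all $\pi$ with $\pi(j)=i$, each weighted by the sign of the arrival order of the slots other than $i$.

**The matrix $N_P$.** We use a determinant cancellation in the manner of [10]. Let $b_1<\dots<b_{n-1}$ be the scheduled times of the slots other than $i$. The signed density of their ordered arrivals $z_1<\dots<z_{n-1}$ is

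$$e^{-\sum_k(z_k-b_k)}\det\big[\mathbf 1\{z_k\ge b_l\}\big]_{k,l}.$$

The determinant is $1$ if $b_1\le z_1<b_2\le z_2<\dots<b_{n-1}\le z_{n-1}$. Otherwise the matrix has a zero row or two equal rows. Hence

$$N_P(i,j)=\Pr[\mathcal E_i\text{ and slot }i\text{ arrives }j\text{th}],$$

where $\mathcal E_i$ is the event that, for each $k\le n-2$, the spike scheduled at $b_k$ arrives before $b_{k+1}$. It follows that

$$0\le N_P(i,j)\le\Pr[\mathcal E_i]\le2(1-p)^{n-2},\qquad N_P(i,j)=0\ \text{ for }j<i-1.$$

For $j\le n-2$, the entry $N_P(j+1,j)$ requires $Z_{j+1}<Z_j<(j+2)t$ and $n-3$ further delays below $t$. The entry $N_P(1,1)$ requires $Z_1<Z_2<3t$ and $n-3$ further delays below $t$. Thus

$$N_P(j+1,j)=\tfrac p2(1-p)^{n-1},\qquad N_P(1,1)=\big(1+\tfrac p2\big)(1-p)^{n-1}.$$

The last subdiagonal entry is larger, $N_P(n,n-1)=\frac p2(1-p)^{n-2}$. The same formulas hold for $N_Q$ with $q$ in place of $p$.

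**Cancelling the quiet output.** Set $\phi_1=1$, and solve $(\phi N_Q)_j=0$ for $\phi_{j+1}$, successively for $j=1,\dots,n-1$. The entries above give

$$\phi_2=-\Big(1+\frac2q\Big),\qquad|\phi_{j+1}|\le\frac4{q(1-q)}\sum_{i\le j}|\phi_i|.$$

So $\sum_i|\phi_i|\le(5/(q(1-q)))^{n-1}$, and

$$|(\phi N_Q)_n|\le\frac2{1-q}\Big(\frac5q\Big)^{n-1},\qquad(\phi N_P)_1=(1-p)^{n-1}\Big(1-\frac pq\Big).$$

Let $\mu$ be uniform on the symbols with neuron $n$ last. For any vector $\zeta$, we have $\|f_\zeta\|^2_{\mu P}=\sum_j\zeta_j^2/M_P(j)$, where $M_P(j)$ is the probability that slot $n$ arrives $j$th. The same holds for $Q$. Now $M_P(1)=p^{\binom n2}/n$. Also $M_Q(n)\ge1/n$, because slot $n$ arrives last whenever its delay is the largest. Therefore

$$\|f_\phi P\|_{\mu P}\ge\frac{(1-q)(p/q-1)}2\Big[\frac{1-p}5\,p^{\rho-n/4}\Big]^{n-1}\|f_\phi Q\|_{\mu Q}, \tag{14}$$

and the left side is positive.

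**Consequences.** For fixed $t$, the factor in (14) tends to infinity uniformly over $1+\varepsilon\le\rho\le n/8$. So (1) fails, and degradation fails with it. This proves the negative parts of Result 3 in that range.

For fixed $t$ and $\rho$, the square of the factor is $\exp(tn^2/2-O(n))$. Take a positive law $\mu'$ close to $\mu$, and encode a fair bit $U$ by the two input laws $\mu'\pm\delta f_\phi$. As $\delta\to0$, in nats,

$$I(U;Y_P)=\tfrac12\delta^2\|f_\phi P\|^2_{\mu'P}+O(\delta^4),$$

and likewise for $Q$. This proves Result 4. ∎

## Appendix E. Below the Thresholds

It remains to prove the negative parts of Result 2, and those of Result 3 for $\rho\ge n/8$. In each case we shall choose an integer $c\in[1,n-2]$ such that

$$n^5\big(p^c+qp^{-c}\big)\to0, \tag{15}$$

with $p$ bounded away from $1$. In particular, (8) applies.

Let $\omega_i$ be the symbol with neuron $n$ in slot $i$ and the others in increasing order. Thus $\omega_n=\mathrm{id}$ and $\omega_{n-1}=s_{n-1}$. Let $\mathcal F$ be the set of outputs with neuron $n$ first. On $\mathcal F$, put $g=1$ if neuron $c$ precedes neuron $c+1$, and $g=-1$ otherwise. Off $\mathcal F$, put $g=0$. We claim that eventually, for $m\in\{n-1,n\}$,

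$$|\langle\omega_mK,g\rangle|\ge\frac{(1-p)^2}{2n}\Big(\frac q2\Big)^{m-c-1}p^{T(c)}. \tag{16}$$

**The mean of $g$.** Put $G(\omega)=\langle\omega P,g\rangle$. It has three properties.

(i) If neuron $n$ is in slot $i$ of $\omega$, then $|G(\omega)|\le p^{T(i-1)}$.

(ii) If neurons $c$ and $c+1$ both precede $n$ in $\omega$, then $G(\omega)=0$. On $\mathcal F$, both are still in transit when $n$ is scheduled, and memorylessness makes them exchangeable.

(iii) $G(\omega_{c+1})\ge(1-p)^2p^{T(c)}/n$.

To see (iii), note that the event $Z_c\ge(c+2)t$ contributes zero by the same exchangeability. So

$$G(\omega_{c+1})=\Pr\Big[Z_{c+1}<\min_{i\le c}Z_i,\ Z_c<(c+2)t\Big]=\frac{p^{T(c)}}{c+1}\Pr\Big[\frac{E_1}{c+1}+E_2<t\Big].$$

The last probability is at least $\Pr[E_1/2+E_2<t]=(1-p)^2$.

**A sum over paths.** By (8),

$$a\,\langle\omega_mK,g\rangle=\sum_{r\ge0}(-1)^r\sum_{\sigma_1,\dots,\sigma_r\ne\mathrm{id}}R(\sigma_1)\cdots R(\sigma_r)\,G(\omega_m\sigma_1\cdots\sigma_r).$$

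View $(\sigma_1,\dots,\sigma_r)$ as a path from $\omega_m$, with weight $\prod_jR(\sigma_j)$. Suppose that a step $\sigma$ moves neuron $n$ from slot $i$ to slot $i-d$, where $d$ may have either sign. Call the step *plain* if $\sigma=s_{i-1}$, and define its *excess* as $\xi=v(\sigma)-d$.

Plain steps have excess zero. Every other step satisfies $1\le v(\sigma)\le3\xi$. This is clear for $d\le0$. For $d=1$, a step that is not plain has $v(\sigma)\ge2$. For $d\ge2$, we have $v(\sigma)\ge T(d)\ge3d/2$.

Put $\beta=q/(2a)$, so that $q/2\le\beta\le q$. By (6), a plain step has weight between $\beta(1-q)^n$ and $\beta$. Any other step has weight at most

$$q^{v(\sigma)}/a=\beta^d(2a)^dq^\xi/a\le\beta^d(16q)^\xi.$$

Given the final slot of neuron $n$, a path is determined by its non-plain steps and the slot of neuron $n$ before each of them. A step of excess $\xi$ and its starting slot can be chosen in at most $n^{3\xi+1}\le n^{4\xi}$ ways. Summing over compositions, at most $(2n^4)^\xi$ such lists have total excess $\xi$. Hence the paths with final slot $i$ and total excess $\xi$ have total weight at most

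$$\beta^{m-i}\eta^\xi,\qquad\eta=32n^4q.$$

We measure their contributions in units of $\beta^{m-c-1}p^{T(c)}$, using (i).

**Case 1: $i=c+1$.** The path with only plain steps ends at $\omega_{c+1}$. By (iii), it contributes at least $(1-q)^{n^2}(1-p)^2/n$ in absolute value. The other paths contribute at most $2\eta$.

**Case 2: $i=c+1-j$ with $j\ge1$.** The contribution is at most $2\beta^jp^{T(c-j)-T(c)}\le2(qp^{-c})^j$.

**Case 3: $i=c+1+j$ with $j\ge1$.** A contributing path satisfies $\sum_kv(\sigma_k)\ge m-c-1$. This is trivial if $m=c+1$. Otherwise, by (ii), the path reverses the order of $n$ and some neuron $u\in\{c,c+1\}$. Each of the $m-u-1$ neurons between them in $\omega_m$ is then reversed with at least one of the two. So $\ell(\sigma_1\cdots\sigma_r)\ge m-u$, and (3) gives the assertion.

Since $\sum_kv(\sigma_k)=m-i+\xi$, we obtain $\xi\ge j$. The contribution is therefore at most $2(\eta/\beta)^jp^{T(c+j)-T(c)}\le2(64n^4p^c)^j$.

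By (15), everything except the plain path of Case 1 sums to $o(1/n)$, and $(1-q)^{n^2}\to1$. This proves (16).

**Necessary conditions.** If $P$ is degraded from $Q$, then $0\le aK\le QK=P$, so

$$|\langle K,g\rangle|\le P(\mathcal F)/a\le2p^{\binom n2}.$$

If $Q$ is less noisy than $P$, apply (1) with $\mu=\mathrm{id}$ and $f=s_{n-1}Q^{-1}$. Cauchy–Schwarz and (6) eventually give

$$\langle s_{n-1}K,g\rangle^2\le P(\mathcal F)/Q(s_{n-1})\le4p^{\binom n2}/q.$$

Compare these bounds with (16) and take logarithms. Degradation requires

$$\rho(n-c-1)+T(c)\ge\tbinom n2-O(n/t), \tag{17}$$

and the less noisy relation requires

$$\rho(2n-2c-3)+2T(c)\ge\tbinom n2-O(n/t). \tag{18}$$

The implied constants depend only on a lower bound for $t$.

**Wide spacing.** Fix $n$ and $1<\rho<n-1$, and take $c=\lceil\rho\rceil-1$. Then $1\le c\le n-2$ and $c<\rho$, so (15) holds as $t\to\infty$.

In this limit, (17) reads $\rho\ge(n+c)/2$. This is false if $c=n-2$, because $\rho<n-1$. It is false if $c\le n-3$, because $\rho\le c+1$. So $P$ is not degraded from $Q$.

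Suppose now that $1<\rho<\rho_n$, which implies $\rho<n-1$. By (2), the left side of (18) is below $\binom n2$ for some integer value of $c$. That side changes by $2(c-\rho)$ on passing from $c-1$ to $c$, so our choice of $c$ minimizes it. Hence (18) fails for large $t$. This completes Result 2.

**Many neurons.** Fix $t$, and let $\rho=\gamma n$ with $1/8\le\gamma\le1-\varepsilon$. Take $c=\lfloor\rho-\sqrt n\rfloor$. Then (15) holds uniformly in $\gamma$. After division by $n^2$, conditions (17) and (18) become, respectively,

$$(1-\gamma)^2\le o(1)\qquad\text{and}\qquad(1-\gamma)^2\le\tfrac12+o(1).$$

The first fails throughout this range. The second fails for $\gamma\le\theta-\varepsilon$. Together with Appendix D, this completes Result 3. ∎
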